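# A Short Correctness Proof for the Atmost-Based Well-Founded Operators of Normal Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid MKNF knowledge bases join an ontology to a set of nonmonotonic rules. For the ground normal case, Ji, Liu and You (2017) proposed two well-founded operators. They asserted that each yields a sound and complete DPLL solver, and that each propagates at least as much as the alternating fixpoint construction of Knorr et al. They describe the operators twice, through a declarative notion of unfounded set and through a least fixpoint called *Atmost*. The two descriptions are now known to differ. In this paper, we give a short, self-contained proof of both assertions for the *Atmost* description, with two small repairs to the printed definitions: rule heads are always tested for consistency, and unit propagation counts literals. The solver theorem assumes, necessarily, a consistent ontology. The proof rests on one lemma and does not use unfounded sets. For the declarative description both assertions are false, although propagation remains sound.

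**Keywords:** Hybrid MKNF, Well-founded operator, Alternating fixpoint, DPLL.

## 1 Introduction

Hybrid MKNF knowledge bases (Motik and Rosati 2010) use the modal logic of Lifschitz (1991) to let open world ontologies and closed world rules draw on each other's conclusions. A DPLL solver for them needs a propagator that does two things. It must never discard a model, and it must reject every total assignment that is not a model.

Ji, Liu and You (2017), cited below as JLY with the numbering of the arXiv version, proposed two propagators, $W$ and $E$. Their main result has two parts. First, the operators subsume the alternating fixpoint construction of Knorr et al. (2011) on every partial partition, and $W$ agrees with that construction on the empty partition (JLY Theorems 3.2 and 3.3). Second, either operator gives a correct solver (JLY Theorems 4.1 and 4.3).

It is important to say which operators are meant. JLY define the atoms to be made false as a greatest unfounded set, and compute them as the complement of a least fixpoint *Atmost*. Their Theorem 3.1 identifies the two sets, but Killen and You (2021) showed that it is false. With the declarative definition, both parts of the main result fail too, so they cannot be proved in that form. We prove them for the operators that are actually computed.

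The contributions are as follows.

- We prove one lemma relating a step of the well-founded operator to a step of the alternating construction (Lemma 3). It replaces the reasoning about unfounded sets on which the earlier proofs depend.
- From it we derive the comparison and soundness theorems for all ground normal knowledge bases, and the solver theorem for those with a consistent ontology (Theorems 1–3). The operators are those based on *Atmost*, with the two repairs marked in Section 3.
- We show by counterexamples that the choice of *Atmost*, the two repairs and the consistency assumption are each needed. We also prove a corrected form of JLY Theorem 3.1.

Sections 2–4 give the definitions and results, and are followed by related work and conclusions. Appendix A examines the printed definitions, and Appendix B contains the proofs. No result of JLY is assumed.

## 2 Preliminaries

### 2.1 Minimal knowledge and negation as failure

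We adopt the standard name assumption, so all first-order interpretations have the same universe. Entailment and consistency refer to these interpretations.

Let $I$ be an interpretation, $M$ and $N$ sets of interpretations, and $\psi$ a first-order sentence. Then $(I,M,N)\models \mathbf K\psi$ if $\psi$ holds in every member of $M$, and $(I,M,N)\models \mathbf{not}\,\psi$ if $\psi$ fails in some member of $N$. Connectives are classical.

A nonempty set $M$ is an *MKNF model* of a formula $\varphi$ if $(I,M,M)\models\varphi$ for all $I\in M$, and no $M'\supsetneq M$ satisfies $(I,M',M)\models\varphi$ for all $I\in M'$.

### 2.2 Hybrid MKNF knowledge bases

Throughout, $\mathcal K=(\mathcal O,\mathcal P)$ is a ground normal hybrid MKNF knowledge base. Thus $\mathcal O$ is an ontology with first-order translation $\pi(\mathcal O)$, and $\mathcal P$ is a finite set of ground rules
$$\mathbf K h\leftarrow \mathbf K b_1,\dots,\mathbf K b_m,\ \mathbf{not}\,c_1,\dots,\mathbf{not}\,c_n .$$
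For such a rule $r$, write $h(r)=h$, $B^+(r)=\{b_1,\dots,b_m\}$ and $B^-(r)=\{c_1,\dots,c_n\}$. For $R\subseteq\mathcal P$, write $h(R)$ for its set of heads. The MKNF models of $\mathcal K$ are those of $\pi(\mathcal K)$, the conjunction of $\mathbf K\pi(\mathcal O)$ with the rules read as implications.

Let $A$ be the set of atoms occurring in $\mathcal P$. We identify $a$ with $\mathbf Ka$, so $A$ is the set $\mathsf{KA}(\mathcal K)$ of JLY. For $S\subseteq A$, put $\overline S=A\setminus S$ and
$$\mathrm{Mod}(S)=\{I\mid I\models\{\pi(\mathcal O)\}\cup S\},\qquad \mathrm{Cn}(S)=\{a\in A\mid \{\pi(\mathcal O)\}\cup S\models a\}.$$
We call $S$ *consistent* if $\mathrm{Mod}(S)\neq\emptyset$.

A *pair* $(T,F)$ consists of two subsets of $A$, which may overlap. It is a *partial partition* if they do not. The order $\sqsubseteq$ and the join $\sqcup$ are componentwise inclusion and union. We use the standard fact that the least fixpoint of a monotone operator $f$ on a finite lattice is the least $x$ with $f(x)\le x$ (Tarski 1955).

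Given $R\subseteq\mathcal P$, a set $Z\subseteq A$ is *$R$-closed* if $\mathrm{Cn}(Z)\subseteq Z$, and $h(r)\in Z$ for every $r\in R$ with $B^+(r)\subseteq Z$. Negative bodies play no part here. There is a least $R$-closed set, which we denote by $L(R)$. It grows with $R$, and it depends only on the rules that fire.

**Lemma 1.** *If every $r\in R$ with $B^+(r)\cup\{h(r)\}\subseteq L(R)$ belongs to $R'$, then $L(R)\subseteq L(R')$.*

### 2.3 Alternating fixpoint construction

Let $\mathcal P^S=\{r\in\mathcal P\mid B^-(r)\cap S=\emptyset\}$. The two operators of Knorr et al. are
$$\Gamma(S)=L(\mathcal P^S),\qquad \Gamma'(S)=L(\{r\in\mathcal P^S\mid S\cup\{h(r)\}\text{ is consistent}\}).$$
Both are antitone, so the following operator on pairs is monotone:
$$\alpha(T,F)=\big(\Gamma(\overline F),\ \overline{\Gamma'(T)}\big).$$

The alternating construction from $(T,F)$ starts with $\mathbf P_0=T$ and $\mathbf N_0=\overline F$, and sets $\mathbf P_{i+1}=\Gamma(\mathbf N_i)$ and $\mathbf N_{i+1}=\Gamma'(\mathbf P_i)$. In other words, $(\mathbf P_i,\overline{\mathbf N_i})=\alpha^i(T,F)$. From $(\emptyset,\emptyset)$ these pairs increase and become constant. Their final value $(\mathbf P_\omega,\overline{\mathbf N_\omega})$ is the *coherent well-founded partition*. Despite the name, its components may overlap.

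Call $S$ *stable* if it is consistent and $\Gamma(S)=S$. The next characterization is due to Motik and Rosati (2010); we include a proof for completeness.

**Lemma 2.** *The MKNF models of $\mathcal K$ are exactly the sets $\mathrm{Mod}(S)$ with $S$ stable.*

## 3 Unfounded Sets and Well-Founded Operators

In this section, we express the operators of JLY in terms of $L$ and compare them with $\alpha$.

### 3.1 Unfounded sets

**Definition 1.** The set $\mathrm{Adm}(T,F)$ of *admissible* rules consists of those $r\in\mathcal P^T$ such that

- $T\cup\{h(r)\}$ is consistent, and
- neither $B^+(r)$ nor $\mathrm{Cn}(T\cup\{h(r)\})$ meets $F$.

We put $\mathit{Atmost}(T,F)=L(\mathrm{Adm}(T,F))$ and $U(T,F)=\overline{\mathit{Atmost}(T,F)}$.

*First repair.* For $F\neq\emptyset$, this is precisely the *Atmost* of JLY. For $F=\emptyset$, their displayed consistency test is vacuous, whereas we still require $T\cup\{h(r)\}$ to be consistent. This convention appears in their Definition 3.1, and their proof of Theorem 3.2 relies on it.

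The set $\mathrm{Adm}(T,F)$ shrinks as $(T,F)$ grows, so $U$ is monotone. Directly from the definitions,
$$\mathit{Atmost}(T,F)\ \subseteq\ \mathit{Atmost}(T,\emptyset)\ =\ \Gamma'(T)\ \subseteq\ \Gamma(T).\tag{1}$$

The following corrected form of JLY Theorem 3.1 explains in what sense $U$ is a greatest unfounded set. Nothing later depends on it. Call $X\subseteq A$ *rulewise unfounded* w.r.t. $(T,F)$ if every $R\subseteq\mathrm{Adm}(T,F)$ with $\mathrm{Cn}(h(R))\cap X\neq\emptyset$ contains a rule whose positive body meets $X$.

**Proposition 1.** *$U(T,F)$ is the greatest rulewise unfounded set w.r.t. $(T,F)$.*

### 3.2 A well-founded operator

Define
$$t(T,F)=\mathrm{Cn}(T)\cup\{h(r)\mid r\in\mathcal P,\ B^+(r)\subseteq T,\ B^-(r)\subseteq F\},$$
$$w(T,F)=\big(t(T,F),\,U(T,F)\big).$$
The operator $w$ is monotone. Note that $T\subseteq t(T,F)$, and that
$$t(T,F)\subseteq T\quad\text{iff}\quad T\text{ is }\mathcal P^{\overline F}\text{-closed}.\tag{2}$$

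**Definition 2.** For a pair $p$, $W(p)$ is the least fixpoint of $q\mapsto w(p\sqcup q)$. The *well-founded partition* is $W(\emptyset,\emptyset)$.

**Example 1.** Let $\mathcal K_1$ have an empty ontology and the single rule $\mathbf Ka\leftarrow\mathbf{not}\,a$. The rule is admissible for $(\emptyset,\emptyset)$, and $W(\emptyset,\emptyset)=(\emptyset,\emptyset)$. It is not admissible for $(\{a\},\emptyset)$, and $W(\{a\},\emptyset)=(\{a\},\{a\})$. So $U$ can refute an atom that was assumed true.

### 3.3 An expanding well-founded operator

The *clause* of a rule $r$ is the set of literals $\{h(r)\}\cup B^-(r)\cup\{\neg b\mid b\in B^+(r)\}$. In a pair, a literal $a$ is false if $a$ lies in the second component, and $\neg a$ is false if $a$ lies in the first.

For $p=(T,F)$ and $q=(X,Y)$, the pair $\mathit{UP}^p(q)$ is computed as follows.

1. Add $\mathrm{Cn}(T\cup X)$ to $X$.
2. Repeat until nothing changes: if exactly one literal of some clause is not false in $(T\cup X,F\cup Y)$, add $a$ to $X$ when that literal is $a$, and add $a$ to $Y$ when it is $\neg a$.
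3. If all literals of some clause are false in $(T\cup X,F\cup Y)$, return $(A,A)$. Otherwise return $(X,Y)$.

*Second repair.* Step 2 is ordinary unit propagation. Algorithm 1 of JLY counts atoms where we count literals. The two tests differ only for tautological clauses.

**Definition 3.** $E(p)$ is the limit of iterating $q\mapsto \mathit{UP}^p(q)\sqcup(\emptyset,U(p\sqcup q))$ from $(\emptyset,\emptyset)$.

The limit exists because $q\sqsubseteq\mathit{UP}^p(q)$.

**Proposition 2.** *Both $q=W(p)$ and $q=E(p)$ satisfy $w(p\sqcup q)\sqsubseteq q$. Hence $W(p)\sqsubseteq E(p)$.*

### 3.4 Relations to the coherent well-founded partition

All three theorems of the paper come from the next lemma.

**Lemma 3.** *Let $p=(T,F)$ be a pair.*

*(a) If $w(p)\sqsubseteq p$, then $\alpha(p)\sqsubseteq w(p)$.*

*(b) If $\alpha(p)=p$, and either $T\cap F=\emptyset$ or $T$ is inconsistent, then $w(p)\sqsubseteq p$.*

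Its first consequence is JLY Theorems 3.3 and 3.2, for the operators defined above. The ontology need not be consistent.

**Theorem 1.** *Let $\mathcal K$ be a ground normal hybrid MKNF knowledge base.*

*(i) $\alpha^i(p)\sqsubseteq W(p)\sqsubseteq E(p)$ for every pair $p$ and every $i>0$.*

*(ii) $W(\emptyset,\emptyset)=(\mathbf P_\omega,\overline{\mathbf N_\omega})$.*

**Example 1 (continued).** For $\mathcal K_1$, the operator $\alpha$ exchanges $(\{a\},\emptyset)$ and $(\emptyset,\{a\})$. So the alternating construction from $(\{a\},\emptyset)$ does not converge, and each of its iterates is strictly below $W(\{a\},\emptyset)$.

## 4 Computing MKNF Models

We first state that propagation loses no model. By Lemma 2, this is JLY Theorem 4.1.

**Theorem 2.** *Let $\mathcal K$ be a ground normal hybrid MKNF knowledge base, $S$ a stable set, and $p\sqsubseteq(S,\overline S)$. Then $W(p)\sqsubseteq(S,\overline S)$ and $E(p)\sqsubseteq(S,\overline S)$.*

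Let $\mathit{WFM}$ be either $W$ or $E$. The procedure $\mathit{solver}(T,F)$ of JLY is the following.

1. Replace $(T,F)$ by $(T,F)\sqcup\mathit{WFM}(T,F)$.
2. If $T\cap F\neq\emptyset$, return `false`.
3. If $T\cup F=A$, *accept* $T$ and return `true`.
4. Choose $a\in A\setminus(T\cup F)$. Return `true` if $\mathit{solver}(T\cup\{a\},F)$ does. Otherwise return the result of $\mathit{solver}(T,F\cup\{a\})$.

No separate model check is made in step 3. The next theorem, which corresponds to JLY Theorem 4.3, shows that none is needed.

**Theorem 3.** *Let $\mathcal K=(\mathcal O,\mathcal P)$ be a ground normal hybrid MKNF knowledge base. The call $\mathit{solver}(\emptyset,\emptyset)$ terminates.*

*(i) If $\mathcal O$ is consistent and the call returns* `true` *by accepting $T$, then $\mathrm{Mod}(T)$ is an MKNF model of $\mathcal K$.*

*(ii) If the call returns* `false`*, then $\mathcal K$ has no MKNF model.*

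The proof also shows that, for consistent $\mathcal O$, exploring both branches in step 4 finds all MKNF models.

JLY do not state the assumption in (i), but it is necessary. If $\mathcal O$ is inconsistent, both operators return $(A,\emptyset)$ on the first call, and the solver accepts although there is no model. One initial consistency test disposes of this case.

## 5 Related Work and Discussion

**The original argument.** The operators and the statements of Theorems 1–3 come from JLY. Their comparison proof passes through Theorem 3.1, which they argue by an infinite descent, and continues with a nested induction and a case analysis. Their soundness proof is a separate model-theoretic argument about unfounded sets. No proof of their solver theorem is printed.

Here the descent, the nested induction and the quantification over sets of rules all disappear, and MKNF structures occur only in Lemma 2. The two halves of Lemma 3 are each used twice. Part (a) gives the comparison on arbitrary pairs and the correctness of acceptance. Part (b) gives equality on the empty pair and the soundness of propagation.

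The entailment step in Lemma 3(b) is the idea of Case 2 in JLY's proof of Theorem 3.2. That step needs $T\subseteq\Gamma'(T)$, which our hypothesis makes explicit.

**Later work on hybrid MKNF.** The closest later work is that of Killen and You (2021). They refute JLY Theorem 3.1, prove that declarative unfoundedness is coNP-hard, and observe that it cannot serve as a model check. They also develop a solver for disjunctive rules. Their variant of *Atmost* always contains $T$, so it cannot refute an assumed atom as in Example 1.

Liu and You (2021) place the alternating construction within approximation fixpoint theory and use it to characterize MKNF models. Killen and You (2023) extend that framework to operators that use previously established false atoms. Sheela et al. (2026) adapt the declarative operator to rules with classical negation, and test its result for stability separately. We are not aware of another proof of Theorems 1 and 3 for the *Atmost*-based operators.

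**Logic programs.** Without an ontology, Theorem 1(ii) is the classical agreement between the unfounded-set and alternating definitions of the well-founded model (Van Gelder et al. 1991; Van Gelder 1993). Lemma 3 carries that relationship over to ontologies and to overlapping pairs. Computing unfounded atoms as the complement of a least fixpoint, and using this to reject total assignments, are familiar from smodels (Simons et al. 2002).

## 6 Conclusion and Future Work

For the *Atmost*-based operators with the two stated repairs, the comparison with the alternating construction and the correctness of the DPLL solver follow from one lemma about closed sets. The solver additionally needs a consistent ontology. We have not treated JLY's separate result on simplifying knowledge bases. A natural next question is whether an analogue of Lemma 3 holds for the stronger operators of Liu and You (2021) and Killen and You (2023).

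## Appendix A: The printed definitions

In our notation, JLY Definition 3.1 calls $X$ *unfounded* w.r.t. $(T,F)$ when the following holds for every $R\subseteq\mathcal P$. If $T\cup h(R)$ is consistent and $\mathrm{Cn}(T\cup h(R))$ meets $X$ but not $F$, then some $r\in R$ has $B^+(r)\cap(F\cup X)\neq\emptyset$ or $B^-(r)\cap T\neq\emptyset$.

Let $U^d(T,F)$ be the union of all such sets. Since $F\subseteq U^d(T,F)$, the iterations for $W$ and $E$ still increase when $U^d$ replaces $U$, and we take their limits.

The next two knowledge bases are Examples 4 and 5 of Killen and You (2021). They show that neither of $U$ and $U^d$ contains the other in general, and that the theorems fail for $U^d$.

**Example 2.** The knowledge base $\mathcal K_1$ has no MKNF model. Taking $R=\emptyset$ shows that $U^d(\{a\},\emptyset)=\emptyset$, whereas $U(\{a\},\emptyset)=\{a\}$. Also $U^d(\emptyset,\emptyset)=\emptyset$. With $U^d$, the solver therefore accepts $\{a\}$ under either operator, and Theorem 3(i) fails. Theorem 1(i) fails too, since $W(\{a\},\emptyset)$ becomes $(\{a\},\emptyset)$ while $\alpha(\{a\},\emptyset)=(\emptyset,\{a\})$.

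**Example 3.** Let $\pi(\mathcal O)=\neg(a\wedge b)$, with the rules
$$\mathbf Ka\leftarrow\mathbf{not}\,b,\qquad \mathbf Kb\leftarrow\mathbf{not}\,a,\qquad \mathbf Kc\leftarrow\mathbf Kc.$$
Here $\Gamma(A)=\emptyset$ and $\Gamma'(\emptyset)=A$. So $U(\emptyset,\emptyset)=\emptyset$, and the coherent well-founded partition is $(\emptyset,\emptyset)$. But every set of rules whose heads are consistent and entail $c$ contains the third rule, so $c\in U^d(\emptyset,\emptyset)$. Thus Theorem 1(ii) fails for $U^d$.

The remaining statements survive.

**Proposition 3.** *Theorems 2 and 3(ii) remain true when $U^d$ replaces $U$.*

Finally, both repairs in Section 3 are needed.

**Example 4.** Let $\pi(\mathcal O)=\neg a$, with the single fact $\mathbf Ka\leftarrow$. There is no MKNF model, and the coherent well-founded partition is $(\{a\},\{a\})$. If the consistency test is omitted for $F=\emptyset$, then $W(\emptyset,\emptyset)=(\{a\},\emptyset)$ and the solver accepts. So Theorems 1(ii) and 3(i) fail.

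**Example 5.** Take an empty ontology and the single rule $\mathbf Ka\leftarrow\mathbf Ka$. Its clause $\{a,\neg a\}$ mentions one atom, so Algorithm 1 of JLY, as printed, makes $a$ true. The only stable set is $\emptyset$, so Theorem 2 fails for $E$.

## Appendix B: Proofs

**Lemma 1 (comparing closures).**

*Proof.* The set $Z=L(R)\cap L(R')$ is closed under $\mathrm{Cn}$. If $r\in R$ and $B^+(r)\subseteq Z$, then $h(r)\in L(R)$. By hypothesis $r\in R'$, so $h(r)\in L(R')$ as well. Thus $Z$ is $R$-closed, and $L(R)\subseteq Z$. ∎

**Lemma 2 (models and stable sets).**

*Proof.* For a nonempty set $M$ of interpretations, let $k(M)$ be the set of atoms of $A$ true throughout $M$. Then $k(\mathrm{Mod}(Z))=\mathrm{Cn}(Z)$ for consistent $Z$. If $M\subseteq\mathrm{Mod}(\emptyset)$, then $k(M)$ is closed under $\mathrm{Cn}$ and $M\subseteq\mathrm{Mod}(k(M))$. So, for nonempty $M$ and $M'$, the definition of satisfaction gives
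$$(I,M',M)\models\pi(\mathcal K)\quad\text{iff}\quad M'\subseteq\mathrm{Mod}(\emptyset)\text{ and }k(M')\text{ is }\mathcal P^{k(M)}\text{-closed}.\tag{3}$$

Let $M$ be an MKNF model, $S=k(M)$ and $Z=\Gamma(S)$. By (3), $Z\subseteq S$ and $M\subseteq\mathrm{Mod}(S)\subseteq\mathrm{Mod}(Z)$. In particular, $S$ is consistent. The set $M'=\mathrm{Mod}(Z)$ satisfies the right side of (3), so maximality gives $M=\mathrm{Mod}(Z)$. Hence $S=Z$, and $S$ is stable.

Conversely, let $S$ be stable and $M=\mathrm{Mod}(S)$. Then $k(M)=S$, and (3) holds with $M'=M$. If it holds for some $M'\supseteq M$, then $k(M')\supseteq\Gamma(S)=S$. Therefore $M'\subseteq\mathrm{Mod}(S)=M$. ∎

**Proposition 1 (the greatest rulewise unfounded set).**

*Proof.* Put $D(Z)=\mathrm{Cn}(\{h(r)\mid r\in\mathrm{Adm}(T,F),\ B^+(r)\subseteq Z\})$. Taking $R$ to be all admissible rules whose positive bodies avoid $X$, we see that $X$ is rulewise unfounded iff $D(\overline X)\subseteq\overline X$.

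The set $Z=\mathit{Atmost}(T,F)$ satisfies $D(Z)\subseteq Z$. Conversely, if $D(Z)\subseteq Z$, then $D(Z)$ is $\mathrm{Adm}(T,F)$-closed, so $\mathit{Atmost}(T,F)\subseteq D(Z)\subseteq Z$. Taking complements gives the claim. ∎

**Proposition 2 (both propagators are closed under $w$).**

*Proof.* For $W(p)$ this is the definition. Let $q=E(p)=(X,Y)$ and $p\sqcup q=(T',F')$. We may assume $q\neq(A,A)$. Since $q$ is the limit, $U(T',F')\subseteq Y$, and the run of $\mathit{UP}^p(q)$ adds nothing and falsifies no clause.

By step 1, $\mathrm{Cn}(T')\subseteq X$. If $B^+(r)\subseteq T'$ and $B^-(r)\subseteq F'$, then $h(r)$ must be the only literal of the clause of $r$ that is not false. By step 2, $h(r)\in X$. Thus $w(p\sqcup q)\sqsubseteq q$. As $W(p)$ is the least pair with this property, $W(p)\sqsubseteq q$. ∎

**Lemma 3 (relating $w$ and $\alpha$).**

*Proof.* (a) By (2), $T$ is $\mathcal P^{\overline F}$-closed, so $\Gamma(\overline F)\subseteq T\subseteq t(T,F)$. By (1), $\overline{\Gamma'(T)}\subseteq U(T,F)$.

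(b) Since $T=\Gamma(\overline F)$, (2) gives $t(T,F)\subseteq T$. It remains to prove $\overline F\subseteq\mathit{Atmost}(T,F)$.

We have $\overline F=\Gamma'(T)=L(\mathrm{Adm}(T,\emptyset))$. Take any $r\in\mathrm{Adm}(T,\emptyset)$ with $B^+(r)\cup\{h(r)\}\subseteq\overline F$. The admissibility of $r$ makes $T$ consistent, so $T\subseteq\overline F$ by hypothesis. Since $\overline F$ is closed under $\mathrm{Cn}$, we get $\mathrm{Cn}(T\cup\{h(r)\})\subseteq\overline F$. Thus $r\in\mathrm{Adm}(T,F)$, and Lemma 1 gives the required inclusion. ∎

**Theorem 1 (comparison with the alternating construction).**

*Proof.* (i) Let $q=W(p)$ and $p^*=p\sqcup q$. Then $w(p^*)=q\sqsubseteq p^*$, so $\alpha(p^*)\sqsubseteq q\sqsubseteq p^*$ by Lemma 3(a). As $p\sqsubseteq p^*$ and $\alpha$ is monotone, induction gives $\alpha^i(p)\sqsubseteq q$ for all $i>0$. The second inequality is Proposition 2.

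(ii) Let $c=(\mathbf P_\omega,\overline{\mathbf N_\omega})$. Then $\alpha(c)=c$, and $c\sqsubseteq W(\emptyset,\emptyset)$ by (i). For the converse it suffices to prove $w(c)\sqsubseteq c$. By Lemma 3(b), we need only show that if $\mathbf P_\omega$ is consistent, then $\mathbf P_i\subseteq\mathbf N_i$ for all $i$.

This is clear for $i=0$. Assume it for $i$, and take $r\in\mathcal P^{\mathbf N_i}$ with $h(r)\in\mathbf P_{i+1}$. Then $r\in\mathcal P^{\mathbf P_i}$, and $\mathbf P_i\cup\{h(r)\}\subseteq\mathbf P_\omega$ is consistent. So $r\in\mathrm{Adm}(\mathbf P_i,\emptyset)$, and Lemma 1 gives
$$\mathbf P_{i+1}=\Gamma(\mathbf N_i)\subseteq\Gamma'(\mathbf P_i)=\mathbf N_{i+1}.\qquad∎$$

**Theorem 2 (soundness of propagation).**

*Proof.* Put $s=(S,\overline S)$. Since $S$ is consistent, every $r\in\mathcal P^S$ with $h(r)\in S$ lies in $\mathrm{Adm}(S,\emptyset)$. By Lemma 1 and (1), $\Gamma'(S)=\Gamma(S)=S$. So $\alpha(s)=s$, and Lemma 3(b) gives $w(s)\sqsubseteq s$. As $p\sqcup s=s$, it follows that $W(p)\sqsubseteq s$.

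For $E$, let $q\sqsubseteq s$. Then $U(p\sqcup q)\subseteq U(s)\subseteq\overline S$. Since $S$ is $\mathcal P^S$-closed, we have $\mathrm{Cn}(S)=S$, and every clause has a literal that is not false in $s$. That literal is not false in any pair below $s$. So each step of $\mathit{UP}^p(q)$ stays below $s$, and no clause is falsified. By induction, every iterate defining $E(p)$ is below $s$. ∎

**Theorem 3 (correctness of the solver).**

*Proof.* Each recursive call assigns a new atom of the finite set $A$, so the procedure terminates.

(i) Suppose $T$ is accepted, and let $p=(T,\overline T)$. This pair was produced by step 1, so $w(p)\sqsubseteq p$ by Proposition 2. Lemma 3(a) gives $\alpha(p)\sqsubseteq p$. Together with (1), this reads
$$\Gamma(T)\subseteq T\subseteq\Gamma'(T)\subseteq\Gamma(T).$$
So all these sets are equal. If $T$ were inconsistent, no rule would be admissible, and $T=\Gamma'(T)=\mathrm{Cn}(\emptyset)$. But $\mathrm{Cn}(\emptyset)$ is consistent because $\mathcal O$ is. Hence $T$ is stable, and Lemma 2 applies.

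(ii) If $\mathcal K$ has an MKNF model, Lemma 2 gives a stable set $S$. Consider a call on a pair below $s=(S,\overline S)$. By Theorem 2, the pair is still below $s$ after step 1, so step 2 does not reject it. Either step 3 accepts $S$, or one of the two pairs in step 4 is below $s$. By induction on the number of unassigned atoms, the call returns `true`. This applies in particular to $(\emptyset,\emptyset)$. ∎

**Proposition 3 (what survives for $U^d$).**

*Proof.* Let $S$ be stable, let $(T,F)\sqsubseteq s=(S,\overline S)$, and let $X$ be unfounded w.r.t. $(T,F)$. Put
$$R=\{r\in\mathcal P^S\mid B^+(r)\subseteq S\setminus X\},\qquad Z=\mathrm{Cn}(T\cup h(R)).$$
Then $Z\subseteq S$, so $Z$ is consistent and avoids $F$. No $r\in R$ has $B^+(r)$ meeting $F\cup X$ or $B^-(r)$ meeting $T$. Since $X$ is unfounded, $Z$ avoids $X$.

Thus $Z\subseteq S\setminus X$, which makes $Z$ a $\mathcal P^S$-closed set. Hence $S=\Gamma(S)\subseteq Z$, and $X\subseteq\overline S$.

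This proves $U^d(T,F)\subseteq\overline S$. As in the proof of Theorem 2, $t$ and $\mathit{UP}$ also stay below $s$, so all iterates of both operators do. The proof of Theorem 3(ii) is unchanged. ∎
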